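# When Two Rules Dilate Together: The Exact Counteraction of Dempster's Rule and the Geometric Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Meng proved that, for a 2-monotone capacity and a partition with two cells, dilation under either Dempster's rule or the Geometric rule forces contraction under the other. We give the sharp form of this theorem for every number $n$ of cells and every order $k\ge2$ of monotonicity. We first determine all constraints linking the lower probability of an event to its updates under the two rules. These imply that the Geometric rule must contract once Dempster's rule dilates by an odds factor greater than $n-1$. Both rules can dilate exactly when the factor is below $n-1$ for $k=2$, or below $n/2$ for every $k\ge3$, belief functions included. We bound the forced contraction sharply, which also strengthens the two-cell theorem, and we characterize the intervals that simultaneous dilation can produce. Finally, within a class of rules containing these two, we identify every finite family whose members can never all dilate.

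## 1. Two is company...

Under a precise model, the prior probability of an event is an average of its posterior probabilities, so no experiment can lower it whatever the outcome. Under an imprecise model this safeguard is lost. Every outcome may lower the lower probability and raise the upper one, a phenomenon called *dilation* (Seidenfeld and Wasserman, 1993).

Gong and Meng (2021; Section 5.4 of the 2017 preprint) found that a safeguard survives when two updating rules are read together. For a 2-monotone capacity, if $\{B,B^c\}$ dilates $A$ under one of Dempster's rule and the Geometric rule, then it contracts $A$ under the other. The contraction is strict if the dilation is. Most experiments, however, have more than two outcomes.

### 1.1 Opposite rules, or too few cells?

**Example 1** (*A poll with three parties*; Section 4.3). Voters are asked which of two candidates they support, and to which of three parties they belong. There are six ways to name a candidate while ruling out just one party, and three ways to name a party but no candidate. Each of these nine answers is given by 5% of the voters. The remaining 55% say nothing.

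Support for the first candidate lies in $[0.15,0.85]$. Now condition on any one party. Dempster's rule retains the 80% of answers compatible with that party, and reports $[0.125,0.875]$. The Geometric rule retains the 5% that name it, and reports $[0,1]$. Both rules dilate.

So the two-cell theorem fails for three cells, even for belief functions. Yet Dempster's dilation in this poll is slight, and we shall see that it has to be.

### 1.2 What is shown here, and what was known?

Suppose that the capacity is $k$-monotone and the partition has $n$ cells. Put $\kappa=n-1$ if $k=2$, and $\kappa=n/2$ if $k\ge3$. Suppose that in every cell Dempster's rule divides the lower odds of both $A$ and $A^c$ by at least $\rho>1$. The consequences are as follows, and every bound is sharp.

| Dempster's factor | Consequence for the Geometric rule |
|---|---|
| $\rho<\kappa$ | It can dilate too, even to $[0,1]$. |
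| $\rho\ge\kappa$ | It cannot dilate. It multiplies each of the two lower odds by at least $(n-1)/(n-\rho)$ in some cell. |
| $\rho>n-1$ | It strictly contracts in every cell. |

Factors above $n$ do not occur. When $n=2$ both thresholds equal one, which explains why any dilation then forces contraction.

These statements come from a complete description of what the two rules can jointly assign to a lower probability (Theorem 3.3). Theorems 4.1 and 4.2 contain and sharpen the two halves of Gong and Meng's theorem. Theorem 4.3 gives a necessary and sufficient condition for simultaneous dilation to prescribed intervals. Theorem 5.1 determines which families of rules counteract without any threshold.

Gong and Meng's theorem is the strongest earlier result on this counteraction that we know of. Herron, Seidenfeld and Wasserman (1997) study the extent of dilation under the generalized Bayes rule. Augustin and Schollmeyer (2021) represent all three rules as envelopes and suggest compromises among them. Caprio and Seidenfeld (2023) give conditions for contraction under non-Bayesian updating.

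For the lower and upper probabilities of the cells alone, the existence problem of Section 3 was solved by Lemmer and Kyburg (1991) for belief functions, and by de Campos, Huete and Moral (1994) for 2-monotone capacities. Their conditions are the case $A=\Omega$ of Theorem 3.3. The antecedents of Section 5 are discussed there.

Section 2 fixes notation, and Section 3 finds the joint range. Section 4 derives the counteraction theorems, Section 5 treats families of rules, and Section 6 concludes.

## 2. Capacities and two ways to update them

### 2.1 Capacities and their increments

**Definition 2.1** (*$k$-monotone capacity*). A monotone set function $\underline P$ on an algebra of events, with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$, is a *$k$-monotone capacity* if
$$\underline P\Big(\bigcup_{i=1}^kE_i\Big)\ge\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|-1}\,\underline P\Big(\bigcap_{i\in J}E_i\Big)$$
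for all events $E_1,\dots,E_k$. It is a *belief function* ($k=\infty$) if this holds for every $k$. Its conjugate is $\overline P(E)=1-\underline P(E^c)$.

On a finite space, a belief function is specified by nonnegative masses on nonempty *focal sets*, and $\underline P(E)$ is the total mass of those contained in $E$.

Throughout, $\underline P$ is $k$-monotone with $2\le k\le\infty$. The partition $B_1,\dots,B_n$ has $n\ge2$ cells, and $\underline P(B_i)>0$ for all $i\in N=\{1,\dots,n\}$, so that both rules are defined. All our constructions use the finite space
$$\Omega_n=\{0,1\}\times N,\qquad A=\{1\}\times N,\qquad B_i=\{0,1\}\times\{i\}.$$

For disjoint $E,H$, write $\Delta(E;H)=\underline P(E\cup H)-\underline P(H)$. For pairwise disjoint $E,F,F',H$, 2-monotonicity gives
$$\Delta(E;H)\le\Delta(E;H\cup F).\tag{2.1}$$
If $k\ge3$, the definition applied to $H\cup E\cup F$, $H\cup E\cup F'$ and $H\cup F\cup F'$ gives
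$$\Delta(E;H\cup F)+\Delta(E;H\cup F')\le\Delta(E;H)+\Delta(E;H\cup F\cup F').\tag{2.2}$$

Order the cells in any way, and let $H_i$ be the union of those preceding $B_i$. The telescoping argument of Shapley (1971) gives
$$\sum_i\Delta(B_i;H_i)=1,\qquad \sum_i\Delta(A\cap B_i;H_i)\ge\sum_i\Delta(A\cap B_i;A\cap H_i)=\underline P(A).\tag{2.3}$$

### 2.2 The rules and their unsettling updates

**Definition 2.2** (*The two rules*). The Geometric rule (Suppes and Zanotti, 1977) and Dempster's rule (Dempster, 1967) are
$$\underline P_{\mathfrak G}(A\mid B)=\frac{\Delta(A\cap B;\emptyset)}{\Delta(B;\emptyset)},\qquad \underline P_{\mathfrak D}(A\mid B)=\frac{\Delta(A\cap B;B^c)}{\Delta(B;B^c)}=1-\frac{\overline P(B\setminus A)}{\overline P(B)}.$$
Upper conditional probabilities are defined by conjugacy.

**Definition 2.3** (*Dilation, contraction, sure loss*). A rule $\bullet$ *strictly dilates* $A$ if, for every $i$,
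$$\underline P_\bullet(A\mid B_i)<\underline P(A)\quad\text{and}\quad\underline P_\bullet(A^c\mid B_i)<\underline P(A^c).$$
It *strictly contracts* $A$ if all these inequalities are reversed. We drop "strictly" when the inequalities for one of $A,A^c$ are allowed to be weak. The rule *incurs sure loss* if $\underline P_\bullet(A\mid B_i)>\overline P(A)$ for every $i$, or if the same holds for $A^c$.

### 2.3 A threshold function

The order of monotonicity will enter only through the following function of a nonnegative vector $z$:
$$M_2(z)=\min_i\sum_{j\ne i}z_j,\qquad M_k(z)=\min\Big\{M_2(z),\ \frac12\sum_jz_j\Big\}\quad(3\le k\le\infty).$$
As a minimum of nonnegative linear forms, $M_k$ is continuous, nondecreasing, homogeneous and superadditive. Moreover, $M_k(1,\dots,1)=\kappa\ge1$ and $M_k(z)\le(\kappa/n)\sum_jz_j$.

Write $z\wedge m$ for the coordinatewise minimum of $z$ and a number $m\ge0$. Then
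$$M_k(z)\ge m\iff M_k(z\wedge m)\ge m,\tag{2.4}$$
and, for $k\ge3$,
$$M_k(z)\ge m\iff\sum_j(z_j\wedge m)\ge2m.\tag{2.5}$$
Indeed, $\sum_j(z_j\wedge m)=\min_{J\subseteq N}\{|J|m+\sum_{j\notin J}z_j\}$, and only sets with $|J|\le1$ can give less than $2m$. This proves (2.5), and hence (2.4) for $k\ge3$. For $k=2$, (2.4) is immediate.

## 3. What can the two rules say together?

Fix $A$, and put $p=\underline P(A)$ and $q=1-p$. Define
$$x_i=\underline P(A\cap B_i),\quad y_i=\underline P(B_i)-x_i,\quad Y_i=\overline P(B_i\setminus A),\quad X_i=\overline P(B_i)-Y_i.$$
The Geometric and Dempster lower probabilities of $A$ given $B_i$ are then
$$g_i=\frac{x_i}{x_i+y_i},\qquad d_i=\frac{X_i}{X_i+Y_i}.$$
The constraints on these numbers are best expressed through the residuals
$$a_i=X_i-x_i,\qquad c_i=Y_i-y_i,\qquad p_0=p-\sum_ix_i,\qquad q_0=q-\sum_iy_i.\tag{3.1}$$

### 3.1 An inequality and a construction

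**Lemma 3.1** (*First and last increments*). *Let $H,E_1,\dots,E_n$ be pairwise disjoint, and let $E=\bigcup_iE_i$. Put*
$$s_i=\Delta(E_i;H),\qquad t_i=\Delta\big(E_i;H\cup(E\setminus E_i)\big).$$
*Then $s_i\le t_i$, and*
$$\max_i(t_i-s_i)\le\Delta(E;H)-\sum_is_i\le M_k(t-s).$$

*Proof.* Add the $E_i$ to $H$ one at a time. The increments sum to $\Delta(E;H)$, and by (2.1) the increment of $E_i$ lies in $[s_i,t_i]$. Adding $E_i$ last, or first, gives
$$t_i+\sum_{j\ne i}s_j\le\Delta(E;H)\le s_i+\sum_{j\ne i}t_j.$$
If $k\ge3$, use both an ordering and its reverse. By (2.2), the two increments of $E_i$ sum to at most $s_i+t_i$. Hence $2\Delta(E;H)\le\sum_i(s_i+t_i)$, which is the remaining inequality. ∎

**Lemma 3.2** (*Focal sets that cross cells*). *Let $m\ge0$, and let $\mu$ be a measure on $\Omega_n$ with $\mu(B_i)\le m$ for all $i$ and $\mu(\Omega_n)\ge2m$. A total mass $m$ can be distributed over focal sets so that:*

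- *each focal set has at least two points, and at most one in each cell;*
- *for each point $\omega$, the focal sets containing it have total mass $\mu(\{\omega\})$.*

*If $\mu(A^c)\ge m$, every focal set can also be made to meet $A^c$.*

*Proof.* The case $m=0$ is trivial, so rescale to $m=1$. Choose probability measures $\mu_1,\mu_2$ with $\mu_1+\mu_2\le\mu$, taking $\mu_1$ supported on $A^c$ if $\mu(A^c)\ge1$.

By the supply–demand theorem (Gale, 1957), $\mu_1$ and $\mu_2$ have a coupling supported on a given relation if $\mu_1(U)\le\mu_2(U')$ for every $U$, where $U'$ is the set of points related to some point of $U$. Take the relation "lies in a different cell". If $U$ meets two cells, then $U'=\Omega_n$. If $\emptyset\ne U\subseteq B_i$, then $\mu_1(U)\le1-\mu_2(B_i)=\mu_2(U')$. So there is a random pair of points in different cells, with laws $\mu_1$ and $\mu_2$.

Let $\mu_3=\mu-\mu_1-\mu_2$. The pair misses $B_i$ with probability
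$$e_i=1-\mu_1(B_i)-\mu_2(B_i)\ge\mu_3(B_i).$$
When it does, add at most one point of $B_i$, choosing $\omega$ with probability $\mu_3(\{\omega\})/e_i$. The law of the resulting random set has the required properties. ∎

### 3.2 The complete list of constraints

**Theorem 3.3** (*Joint range of the two rules*). *Let $p+q=1$, and let $x,y,X,Y$ be nonnegative vectors with $x_i+y_i>0$ for all $i$. They arise from a $k$-monotone capacity if and only if all residuals in (3.1) are nonnegative and*
$$p_0\le M_k(a),\tag{3.2}$$
$$\max_ic_i\le q_0\le\sum_ic_i,\tag{3.3}$$
$$\max_i(a_i+c_i)\le p_0+q_0\le M_k(a+c).\tag{3.4}$$
*In particular, the range is the same for all $3\le k\le\infty$.*

*Proof. Necessity.* We apply Lemma 3.1 three times.

With $H=\emptyset$ and $E_i=B_i$, we have $s_i=x_i+y_i$ and $t_i=X_i+Y_i$. This gives (3.4).

With $H=\emptyset$ and $E_i=A\cap B_i$, we have $s_i=x_i$ and $t_i\le\Delta(A\cap B_i;B_i^c)=X_i$. This gives $a_i\ge0$, $p_0\ge0$ and (3.2).

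With $H=A$ and $E_i=B_i\setminus A$, we have $t_i=Y_i$ and $s_i\ge\Delta(B_i\setminus A;A\cap B_i)=y_i$. Thus $c_i\ge0$ and
$$Y_i+\sum_{j\ne i}y_j\le q\le\sum_jY_j,$$
which is (3.3) and implies $q_0\ge0$.

*Sufficiency.* Work on $\Omega_n$, and start with the additive measure that gives $x_i$ to $(1,i)$ and $y_i$ to $(0,i)$. It suffices to add an unnormalized $k$-monotone capacity $\nu$ of total mass $p_0+q_0$ whose conjugate $f(E)=p_0+q_0-\nu(E^c)$ satisfies
$$f(A^c)=q_0,\quad f(B_i\setminus A)=c_i,\quad f(B_i)=a_i+c_i,\quad f(B_i^c)=p_0+q_0.\tag{3.5}$$
The last equality says that $\nu$ vanishes inside each cell, so the sum has the prescribed $x$ and $y$. The first three give the prescribed $q$, $Y$ and $X$.

For $k=2$, take
$$f(E)=\min\Big\{p_0+q_0,\ \sum_{(1,i)\in E}a_i+\min\Big(q_0,\sum_{(0,i)\in E}c_i\Big)\Big\}.$$
Sums and truncations of monotone submodular functions are monotone and submodular, so $\nu$ is 2-monotone. The first three equalities in (3.5) follow from (3.3) and the left side of (3.4). For the fourth, (3.2) gives $\sum_{j\ne i}a_j+q_0\ge p_0+q_0$, and (3.4) gives $\sum_{j\ne i}(a_j+c_j)\ge p_0+q_0$.

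For $k\ge3$ we construct a belief function. We claim that there is a vector $z$ with
$$(a_i+c_i-q_0)_+\le z_i\le a_i\wedge p_0,\qquad 2p_0\le\sum_iz_i\le\sum_i(a_i+c_i)-2q_0.\tag{3.6}$$
The interval for each $z_i$ is nonempty by (3.3) and (3.4). The interval for the sum is nonempty by (3.4). The upper limits for the $z_i$ sum to at least $2p_0$, by (3.2) and (2.5). The lower limits sum to
$$\sum_i(a_i+c_i)-\sum_i\big((a_i+c_i)\wedge q_0\big)\le\sum_i(a_i+c_i)-2q_0,$$
by (2.5) and $M_k(a+c)\ge q_0$. This proves the claim.

By (3.6), Lemma 3.2 applies with $m=p_0$ and the measure giving $z_i$ to $(1,i)$ and nothing to $A^c$. The resulting focal sets lie in $A$. It also applies with $m=q_0$ and the measure giving $a_i-z_i$ to $(1,i)$ and $c_i$ to $(0,i)$. By (3.3), these focal sets can all be made to meet $A^c$.

Let $\nu$ carry both collections of masses. Then $f(E)$ is the mass of the focal sets meeting $E$, and (3.5) follows from the properties listed in Lemma 3.2. ∎

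## 4. Counteraction on any finite partition: some characterizations

Assume $0<p<1$. We measure each update by the factor it applies to the lower odds of $A$:
$$\gamma_i=\frac{g_i/(1-g_i)}{p/q},\qquad\delta_i=\frac{d_i/(1-d_i)}{p/q}.$$
These take values in $[0,\infty]$. For a precise model, both equal the Bayes factor $P(B_i\mid A)/P(B_i\mid A^c)$. Write
$$\sigma=\sum_j\delta_j,\qquad\sigma_i=\sum_{j\ne i}\delta_j.$$

Put $\xi_i=x_i/p$, $\eta_i=y_i/q$ and $\eta_0=1-\sum_{j\in N}\eta_j\ge0$, so that $\gamma_i=\xi_i/\eta_i$. Whenever the $\delta_j$ involved are finite, (3.3) gives
$$X_j/p=\delta_jY_j/q\le\delta_j(\eta_0+\eta_j).\tag{4.1}$$
Condition (3.2) says that $p\le x_i+\sum_{j\ne i}X_j$ and, for $k\ge3$, that $2p\le\sum_j(x_j+X_j)$. Since $\eta_0+\eta_j\le1-\eta_i$ for $j\ne i$, we obtain
$$1-\xi_i\le(1-\eta_i)\,\sigma_i,\tag{4.2}$$
$$2\le\sum_{j\in N}\xi_j+\sum_{j\in N}\delta_j(\eta_0+\eta_j)\qquad(k\ge3).\tag{4.3}$$

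### 4.1 When the Geometric rule dilates

**Theorem 4.1** (*The exact restriction on Dempster's rule*).

*(a) For each $i$, $\gamma_i\le1$ implies $\sigma_i\ge1$, and $\gamma_i<1$ implies $\sigma_i>1$.*

*(b) If $\gamma_i<1$ for all $i$, then $M_k(\delta)>1$.*

*(c) Conversely, suppose that $M_k(\delta)>1$ and $0<d_i<1$ for all $i$. Then for every $g'\in[0,1]^n$ there is a $k$-monotone capacity with the same $p$ and the same $d_1,\dots,d_n$, whose Geometric lower probabilities are $g'_1,\dots,g'_n$.*

*Proof.* (a) We may assume $\sigma_i<\infty$. If $\gamma_i\le1$, then $\xi_i\le\eta_i\le1$. Moreover $\xi_i<1$, since otherwise $\underline P(B_i)=1$ and the other cells would have lower probability zero. Thus (4.2) forces $\eta_i<1$ and $\sigma_i\ge(1-\xi_i)/(1-\eta_i)$. Both claims follow.

(b) Here $Y_j\ge y_j>0$, so every $\delta_j$ is finite. By (a), it remains to show that $\sigma>2$ when $k\ge3$. If some $\delta_i\ge1$, then $\sigma=\delta_i+\sigma_i>2$. Otherwise, (4.3) and $\xi_j<\eta_j$ give $2<2(1-\eta_0)+\eta_0\sigma$, so again $\sigma>2$.

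(c) In the given model $\overline P(B_i)<1$, so (3.3) yields
$$q\le\sum_i(1-d_i)\overline P(B_i)<\sum_i(1-d_i).\tag{4.4}$$
For $\epsilon\ge0$, define new data by $x_i=\epsilon g'_i$ and $y_i=\epsilon(1-g'_i)$, with $p_0,q_0$ as in (3.1), and
$$X_i=d_i\tau_i,\qquad Y_i=(1-d_i)\tau_i,\qquad\tau_i=\min\Big\{p_0+q_0+\epsilon,\ \frac{q_0+y_i}{1-d_i}\Big\}.$$
For each $i$, this ensures $a_i+c_i\le p_0+q_0$ and $c_i\le q_0$, with equality in at least one of the two.

At $\epsilon=0$ all residuals are positive, and $c_i=(1-d_i)\wedge q$. Hence $\sum_ic_i>q$: either some $c_i$ equals $q$, or (4.4) applies. Also $a_i=p\delta_i$ when $\delta_i\le1$, and $a_i=d_i>p$ otherwise. For $m>1$ sufficiently close to one, we therefore have $a\ge p(\delta\wedge m)$ and $M_k(\delta)\ge m$. By (2.4), $M_k(a)\ge pm>p$.

By continuity, for small $\epsilon>0$ the residuals are positive and (3.2) and (3.3) hold. Finally, whichever of the two equalities holds, $a_i+c_i\ge(a_i\wedge p_0)+q_0$. Superadditivity and (2.4) give
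$$M_k(a+c)\ge M_k(a\wedge p_0)+\kappa q_0\ge p_0+q_0.$$
So (3.4) holds, and Theorem 3.3 supplies the capacity. ∎

Parts (b) and (c) form a dichotomy for Dempster values in $(0,1)$. Either they prevent the Geometric rule from lowering $\underline P(A)$ in every cell, or they place no restriction at all on its lower probabilities.

For $n=2$ we have $\sigma_1=\delta_2$ and $\sigma_2=\delta_1$. Part (a) and its contrapositive, applied to $A$ and to $A^c$, then give both halves of Gong and Meng's theorem, in their strict and non-strict forms. The excluded values of $p$ cause no difficulty. A lower probability of zero cannot decrease, and one equal to one is preserved by both rules.

### 4.2 When Dempster's rule dilates

Beyond the threshold, the Geometric rule must move the other way by a definite amount.

**Theorem 4.2** (*The size of the forced contraction*).

*(a) If $\delta_i<1$ and $\sigma_i\le1$, then $\delta_i$, $\sigma_i$ and $\gamma_i$ are positive, and*
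$$1-\frac1{\gamma_i}\ge\Big(\frac1{\delta_i}-1\Big)\Big(\frac1{\sigma_i}-1\Big).$$

*(b) If $\delta_j\le1/\rho$ for all $j$, where $\rho\ge\kappa$, then $\rho\le n$ and*
$$\max_i\gamma_i\ge\frac{n-1}{n-\rho},$$
*the right side being infinite when $\rho=n$.*

*Both bounds are attained by belief functions.*

*Proof.* (a) By (4.1), $\xi_i\le X_i/p\le\delta_i<1$, so (4.2) gives $\sigma_i>0$. Rewrite (4.2) as
$$\sigma_i\eta_i\le\xi_i-(1-\sigma_i).$$
If $\xi_i=0$, then $\eta_i=0$, contrary to $\underline P(B_i)>0$. Dividing by $\xi_i$ and using $0<\xi_i\le\delta_i$ gives $\sigma_i/\gamma_i\le1-(1-\sigma_i)/\delta_i$. This rearranges to the claim.

(b) Put $u=\sum_jx_j/p$, $U=\sum_jX_j/p$ and $h=1-\eta_0$. Then $u\le U$, and (3.2) gives $1-u\le(\kappa/n)(U-u)$. In particular, $U\ge1$. Summing (4.1) gives $\rho U\le n-(n-1)h$, so $\rho\le n$. Moreover,
$$n\le nu+\kappa(U-u)\le nu+\rho(U-u)\le(n-\rho)u+n-(n-1)h.$$
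Thus $(n-1)\eta_i\le(n-\rho)\xi_i$ for some $i\in N$, as required.

For equality in (a), take any $\delta\in(0,1)^n$ with $\sigma_i\le1\le\sigma$, and put $e=(1-\delta_i)/\sigma_i\in(0,1]$. Give mass $p\delta_i$ to $\{(1,i)\}$, mass $pe\delta_j$ to $\{(1,j)\}$ for $j\ne i$, mass $q(1-e)$ to $\{(0,i)\}$, and mass $qe$ to $A^c$. The Dempster factors are the prescribed $\delta_j$. Also $1/\gamma_i=(1-e)/\delta_i$, which is equality.

For equality in (b), let $p\le1/2$. Give mass $p/n$ to each of the $2n$ singletons and mass $1-2p$ to $\Omega_n$. For both $A$ and $A^c$, every cell has
$$\gamma_i=q/p,\qquad1/\delta_i=n-(n-1)p/q.\tag{4.5}$$
As $p$ varies, this gives equality for every $\rho\in[1,n)$. ∎

Even with two cells this adds to the original theorem. If Dempster's rule divides the lower odds by $3/2$ in both cells, then the Geometric rule multiplies them by at least $4/3$ in both, and by at least $2$ in one.

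### 4.3 When both rules dilate

We now prescribe both endpoints of every interval. For $J=[s,t]\subseteq[0,1]$ of positive width $|J|$, put
$$\alpha(J)=\frac{s}{|J|},\qquad\beta(J)=\frac{1-t}{|J|}.$$
These two numbers determine $J$. Both decrease strictly when $J$ is widened at both ends.

**Theorem 4.3** (*Simultaneous dilation*). *Let $I,D_1,\dots,D_n\subset(0,1)$ and $G_1,\dots,G_n\subseteq[0,1]$ be closed intervals. Suppose that $|I|>0$, and that each $D_i$ and each $G_i$ extends strictly beyond $I$ at both ends. There is a $k$-monotone capacity giving $A$ the prior interval $I$, the Dempster intervals $D_i$ and the Geometric intervals $G_i$ if and only if*
$$M_k\big(\alpha(D_1),\dots,\alpha(D_n)\big)>\alpha(I)\quad\text{and}\quad M_k\big(\beta(D_1),\dots,\beta(D_n)\big)>\beta(I).\tag{4.6}$$

*Proof. Necessity.* For $H\subseteq B_i^c$, define
$$\begin{aligned}W_i(H)&=\Delta(B_i;H)-\Delta(A\cap B_i;H)-\Delta(B_i\setminus A;H)\\&=\Delta\big(A\cap B_i;H\cup(B_i\setminus A)\big)-\Delta(A\cap B_i;H).\end{aligned}$$
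This is nonnegative by (2.1). If $k\ge3$, it is nondecreasing in $H$ by (2.2). Definition 2.2 gives $W_i(\emptyset)=\underline P(B_i)|G_i|>0$ and $W_i(B_i^c)=\overline P(B_i)|D_i|$. Hence
$$p=\alpha(I)|I|,\qquad x_i=\alpha(G_i)W_i(\emptyset),\qquad X_i=\alpha(D_i)W_i(B_i^c).$$
Applying (2.3) to $A$ and to $A^c$ shows that, for every ordering of the cells,
$$\sum_iW_i(H_i)\le|I|.\tag{4.7}$$

For this proof only, redefine
$$\eta_i=\frac{W_i(\emptyset)}{|I|},\qquad\eta_0=1-\sum_{i\in N}\eta_i,\qquad\delta_i=\frac{\alpha(D_i)}{\alpha(I)},$$
keeping $\xi_i=x_i/p$. Then $\xi_i<\eta_i\le1$ and $X_j/p=\delta_jW_j(B_j^c)/|I|$.

Placing $i$ first and $j$ last in (4.7) gives $W_j(B_j^c)/|I|\le1-\eta_i$. If $k\ge3$, monotonicity of the $W_i$ also gives $\eta_0\ge0$ and $W_j(B_j^c)/|I|\le\eta_0+\eta_j$. Together with (3.2), these bounds yield (4.2) and (4.3) for the redefined quantities.

By (4.2), $\sigma_i>1$ for every $i$. For $k\ge3$, the argument for Theorem 4.1(b) then gives $\sigma>2$. This is the first inequality in (4.6). The second follows by exchanging $A$ and $A^c$.

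*Sufficiency.* On $\Omega_n$, give masses $\epsilon\alpha(G_i)$, $\epsilon$ and $\epsilon\beta(G_i)$ to $A\cap B_i$, $B_i$ and $B_i\setminus A$, respectively. Give mass $|I|-n\epsilon$ to $\Omega_n$. Put
$$w=|I|-(n-1)\epsilon,\qquad p_0=\alpha(I)|I|-\epsilon\sum_i\alpha(G_i),\qquad a_i=\alpha(D_i)w-\epsilon\alpha(G_i).$$
By (4.6) and $0<\alpha(D_i)<\alpha(I)$, we have $0<a_i<p_0<M_k(a)$ at $\epsilon=0$, and hence for small $\epsilon>0$.

The construction in Theorem 3.3, with $q_0=0$ and $c=0$, therefore provides a $k$-monotone $\nu$ satisfying (3.5). Since $f(A^c)=0$, the value $\nu(E)$ depends only on $E\cap A$. Add $\nu$ to the masses above, and add its analogue on $A^c$, built from $\beta$ in place of $\alpha$.

The result has total mass one and prior interval $I$. The two added functions vanish inside each cell, so the Geometric intervals are $G_i$. Finally,
$$W_i(B_i^c)=w,\qquad\Delta(A\cap B_i;B_i^c)=\alpha(D_i)w,\qquad\Delta(B_i\setminus A;B_i^c)=\beta(D_i)w,$$
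so the Dempster intervals are $D_i$. ∎

Suppose that $\underline P(A)$ and $\underline P(A^c)$ are positive. Say that Dempster's rule *dilates by the factor* $\rho>1$ if $\delta_i\le1/\rho$ in every cell, for both $A$ and $A^c$.

**Corollary 4.4** (*The two thresholds*).

*(a) There is a $k$-monotone model in which Dempster's rule dilates by the factor $\rho$ and the Geometric rule also dilates if and only if $\rho<\kappa$.*

*(b) If Dempster's rule dilates by a factor $\rho>n-1$, then the Geometric rule strictly contracts. For $n\ge3$, the constant $n-1$ cannot be reduced, even for belief functions.*

*Proof.* (a) If $\rho\ge\kappa$, Theorem 4.2(b) gives some $\gamma_i>1$, which rules out dilation. If $\rho<\kappa$, choose $\rho'\in(\rho,\kappa)$ and apply Theorem 4.3 with
$$\alpha(I)=\beta(I)=t,\qquad\alpha(D_i)=\beta(D_i)=t/\rho',\qquad G_i=[0,1].$$
Dempster's rule divides both lower odds by $(\rho'+t)/(1+t)$, which exceeds $\rho$ for small $t>0$.

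(b) Every $\sigma_i$ is less than one, so Theorem 4.1(a) gives $\gamma_i>1$, for both $A$ and $A^c$. For $1<\rho<n-1$, take the model (4.5) on $n-1$ cells, with a factor greater than $\rho$. Add an $n$th cell, give that whole cell a small mass, and renormalize. Both rules report $[0,1]$ in the new cell. Dempster's rule still dilates by the factor $\rho$, and the Geometric rule does not contract. ∎

**Example 1 cont.** (*A poll with three parties*). Keep the prior interval $[0.15,0.85]$, for which $\alpha=\beta=3/14$, and suppose that the Geometric rule strictly dilates. By Theorem 4.3, a belief function can have Dempster's rule dilate to $[d,1-d]\subset(0,1)$ in all three cells exactly when $1/9<d<0.15$. For a 2-monotone capacity the range is $3/34<d<0.15$. The poll, with $d=1/8$, is already near the limit for belief functions.

## 5. How many rules does it take to counteract?

In Definition 2.2, the Geometric rule takes increments over none of the other cells, and Dempster's rule takes them over all. With two cells there is no other choice. With more cells there are intermediate choices, and these restore counteraction.

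**Definition 5.1** (*Increment rules*). Write $B_S=\bigcup_{j\in S}B_j$. An *increment rule* $\lambda$ specifies, for each $i$, a probability distribution $\lambda_i$ on the subsets of $N\setminus\{i\}$, and sets
$$\underline P_\lambda(A\mid B_i)=\frac{\sum_S\lambda_i(S)\,\Delta(A\cap B_i;B_S)}{\sum_S\lambda_i(S)\,\Delta(B_i;B_S)}.\tag{5.1}$$
It is a *random-order rule* if there is a random ordering of $N$ such that each $\lambda_i$ is the law of the set of predecessors of $i$.

The denominator is at least $\underline P(B_i)>0$. The update is $k$-monotone, because $A\mapsto(A\cap B_i)\cup B_S$ preserves unions and intersections. For a precise model it is the Bayes rule.

The updates with a single $S$ are among those studied by Gilboa and Schmeidler (1993). The denominators in (5.1) are the probabilistic values of Weber (1988). The flow step in the next proof is his result that efficient probabilistic values are random-order values, which we include for completeness.

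**Theorem 5.1** (*All counteracting families*). *For increment rules $\lambda^1,\dots,\lambda^R$ on $n$ cells, the following are equivalent.*

*(a) There is a random-order rule $\lambda$ such that each $\lambda_i$ is a convex combination of $\lambda_i^1,\dots,\lambda_i^R$.*

*(b) For every 2-monotone capacity there are weights $\pi_{ir}\ge0$, summing to one, such that*
$$\sum_{i,r}\pi_{ir}\,\underline P_{\lambda^r}(A\mid B_i)\ge\underline P(A)\quad\text{for every event }A.$$

*(c) There is no belief function for which all $R$ rules strictly dilate the same event.*

*(d) There is no belief function and event $A$ with $\underline P_{\lambda^r}(A\mid B_i)>\overline P(A)$ for all $i$ and $r$.*

*Proof.* Assume (a), with $\lambda_i=\sum_r\theta_{ir}\lambda_i^r$. Averaging (2.3) over the random ordering gives (b), with
$$\pi_{ir}=\theta_{ir}\sum_S\lambda_i^r(S)\,\Delta(B_i;B_S).$$
Clearly (b) implies (c). Applied to $A^c$, it gives $\sum_{i,r}\pi_{ir}\overline P_{\lambda^r}(A\mid B_i)\le\overline P(A)$, which implies (d).

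It remains to show that either (a) holds or both (c) and (d) fail. For nonempty $T\subseteq N$, put
$$u_{ir}(T)=\sum_S\lambda_i^r(S)\big[\mathbf 1\{T\subseteq S\cup\{i\}\}-\mathbf 1\{T\subseteq S\}\big].$$
By Gordan's theorem, finitely many vectors either have a vanishing nontrivial nonnegative combination, or all have positive inner product with one vector. Apply it to the projections of the $u_{ir}$ onto the subspace of vectors with coordinate sum zero.

*First alternative.* There are $\theta_{ir}\ge0$, not all zero, for which $\sum_{i,r}\theta_{ir}u_{ir}(T)$ is constant in $T$. Taking $T=\{i\}$ shows that the constant equals $\sum_r\theta_{ir}$ for every $i$. Rescale it to one, and set $\lambda_i=\sum_r\theta_{ir}\lambda_i^r$. Then
$$\sum_i\sum_S\lambda_i(S)\big[v(S\cup\{i\})-v(S)\big]=v(N)-v(\emptyset)$$
holds for constants and for the functions $v(S)=\mathbf 1\{T\subseteq S\}$. These span all functions on $2^N$, so it holds for every $v$.

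Take $v$ to be the indicator of a single subset. We see that the weights $\lambda_i(S)$ on the edges $S\to S\cup\{i\}$ form a unit flow from $\emptyset$ to $N$. Since the graph is acyclic, this flow is a mixture of paths from $\emptyset$ to $N$. Each path is an ordering, so (a) holds.

*Second alternative.* There is $h$ with $\sum_Th(T)=0$ and $\sum_Tu_{ir}(T)h(T)>0$ for all $i,r$. Scale it so that $|h|<1/2$.

Consider a focal set $F$ that meets exactly the cells indexed by $T$. Under $\lambda^r$, it contributes its mass times $u_{ir}(T)$ to the denominator of (5.1). It contributes the same amount to the numerator if $F\cap B_i\subseteq A$, and nothing otherwise.

On $\Omega_n$, give the sets $A\cap B_T$, $B_T\setminus A$ and $B_T$ the weights $1-h(T)$, $1-h(T)$ and $1+2h(T)$, for every nonempty $T$, and normalize. Both $A$ and $A^c$ have prior lower probability $1/3$. Their updated lower probabilities are
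$$\frac{\sum_Tu_{ir}(T)\,(1-h(T))}{3\sum_Tu_{ir}(T)}<\frac13,$$
so (c) fails. If the three weights are instead $1+h(T)$, $1-h(T)$ and $0$, then $\overline P(A)=1/2$, while every updated lower probability of $A$ exceeds $1/2$. So (d) fails too. ∎

For $0\le s\le n-1$, let the *level-$s$ rule* take each $\lambda_i$ uniform on the sets of size $s$. Level $0$ is the Geometric rule, and level $n-1$ is Dempster's.

**Corollary 5.2** (*$n$ cells, $n$ rules*). *For a 2-monotone capacity, the $n$ level rules never all strictly dilate the same event. Any $n-1$ of them do so for some belief function.*

*Proof.* The average of the $n$ distributions is the law of the predecessor set in a uniformly random ordering, so condition (a) holds. On the other hand, every ordering has an element with exactly $s$ predecessors. Condition (a) therefore fails if level $s$ is omitted. ∎

## 6. Some afterthoughts

### 6.1 A rule that counteracts itself

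With $R=1$, Theorem 5.1 says that an increment rule never strictly dilates if and only if it never incurs sure loss, and that both hold exactly for the random-order rules. For a belief function, such a rule divides the mass of each focal set among the cells it meets. That idea underlies the proxy updating of Gul and Pesendorfer (2021), under which not all news can be bad news. Theorem 5.1 shows that it is also necessary within the increment rules.

Gong and Meng observed that none of their three rules both avoids sure loss and learns from a vacuous prior. The uniform random-order rule does both. To see it learn, give equal masses to the $n$ cells of $\Omega_n$ and to the $n$ sets $\{(1,j)\}\cup\{(0,i):i\ne j\}$. The prior interval of $A$ is $[0,1]$, and every posterior interval is $[1/(2n),(n+1)/(2n)]$. The price is that the update depends on the whole partition, and so on what else could have been observed.

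### 6.2 What remains unsettled?

Theorem 3.3 is complete for one endpoint at a time, and Theorem 4.3 treats both endpoints when both rules dilate. We have not determined the joint range of both endpoints in the other regimes, nor treated infinite partitions. In particular, all orders $k\ge3$ behave alike in our results. Does that remain true when arbitrary intervals are prescribed under both rules?
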